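# The threshold for data reduction by sufficiency in affine stochastic delay equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the stationary solution $X$ of

$$dX(t)=\Big(\int_{-r}^0X(t+s)\,da(s)\Big)dt+dW(t),$$

observed on $[-r,T]$. The empirical covariance kernel $q_T$ is sufficient for the measure $a$. We ask whether anything is discarded when the trajectory is replaced by $q_T$. For $T<2r$ only the sign is lost: $q_T$ determines $\pm X$ almost surely. For $T>2r$ the values of $X$ at finitely many times in $(0,T-r)$ have a conditional Lebesgue density given $q_T$.

Both statements rest on results for continuous stationary Gaussian processes whose spectral density has a polynomial lower bound. For these, $q_T$ restores any missing compact part of $[0,T-r]$ of measure less than $r$, and no prescribed value in a missing open part of measure greater than $r$. The case $T=2r$ is not decided.

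*Keywords:* stochastic delay equations; sufficient statistic; phase retrieval; small ball probabilities; transformation of Gaussian measures

*AMS subject classification:* 62B05, 62M09, 60G15, 34K50, 42A61

## 1 Introduction

In a delay equation the rate of change is governed by a whole stretch of the past. The simplest stochastic model of this kind is

$$dX(t)=\Big(\int_{-r}^0X(t+s)\,da(s)\Big)dt+dW(t),\tag{1.1}$$

where $r>0$ is known, $W$ is a Brownian motion and $a$ is an unknown finite signed measure. Its likelihood function, and the Galerkin estimator of [Reiß00], depend on the data through the following quantities.

**1.1. Definition.** For $x\in\mathcal C:=C([-r,T])$ and $u,v\in[-r,0]$ put

$$q^x(u,v):=\int_0^Tx(t+u)x(t+v)\,dt,\qquad x^-(u):=x(u),\qquad x^+(u):=x(T+u).$$

We call $x^-$ and $x^+$ the *end segments* of $x$. For the observed process write $q_T:=q^X$, let $Q_T$ be the integral operator with kernel $q_T$, and set $b_T(s):=\int_0^TX(t+s)\,dX(t)$.

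For a Gaussian autoregression the corresponding statistic has a fixed finite dimension, so it compresses a long sample drastically. Here it is a function, just as the trajectory is, and it is not clear that it is any smaller. *Can the trajectory be recovered from $(Q_T,b_T)$?*

In section 2 we check that $q_T$ determines $b_T$ and is sufficient. It contains the two end segments, each up to sign, and the autocorrelation of the path at lags in $[0,r]$. What remains unknown is a piece of length $T-r$, subject to quadratic equations indexed by an interval of length $r$. Counting suggests a transition at $T=2r$.

For individual paths the count is wrong in both directions. The zero path is determined by its kernel for every $T$. For every $T>r$, a path supported in $[0,T-r]$ has the same kernel as its mirror image in that interval. For the stationary solution of (1.1), however, the count is right. Theorem 4.2 states:

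> *Let $T<2r$. There is a Borel map $\Phi$, not depending on $a$, such that $\Phi(q_T)=\operatorname{sign}(X(0))\,X$ almost surely.*

Above the threshold no prescribed value between the end segments is determined (Corollary 5.4):

> *Let $T>2r$ and $0<t_1<\dots<t_k<T-r$. The conditional law of $(X(t_1),\dots,X(t_k))$ given $(q_T,b_T)$ almost surely has a Lebesgue density, even if both end segments are given as well.*

Behind these statements is an exact measure of the information in $q_T$, valid for every $T>r$. Theorems 4.1 and 5.3 give:

> *Let $X$ be a centred stationary Gaussian process with continuous paths and spectral density at least $c(1+|\xi|)^{-2\nu}$. Almost surely, every continuous nonzero change of the path, supported in a compact subset of $[0,T-r]$ of measure less than $r$, changes $q_T$. If $G\subset(0,T-r)$ is open and has measure greater than $r$, then the values at finitely many points of $G$ have a conditional density given $q_T$ and the path outside $G$.*

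Both halves come from one estimate, Proposition 3.4, which makes the count rigorous in frequency windows of logarithmic length. In section 4 it is applied to a perturbation of the path. In section 5 it is applied to the adjoint problem and yields a right inverse of the linearized statistic with a fixed loss of derivatives. The quadratic term doubles regularity and therefore absorbs this loss.

Sufficient statistics for Gaussian autoregressive processes go back to [Arató61], and delay equations are treated as exponential families in [KüchSør97]. Remark 5.4 of [Reiß00] asks whether $Q_T$ is injective as an operator. That linear problem differs from ours, which concerns the nonlinear map $x\mapsto q^x$. We know of no earlier treatment of the latter.

The closest results belong to phase retrieval. There the full autocorrelation is given, and the ambiguities are described by reflecting zeros of the Fourier transform [Akut56]. For finite signals they are generically removed by additional values in the time domain [BeiPlo16], and a separated reference signal makes the problem linear [BSLLC19]. In our problem only short lags are available, the unknown is infinite-dimensional, and the reference is adjacent to it. Lower bounds for rectangular random circulant matrices, a discrete relative of Proposition 3.4, are proved by other means in [OnaKar24].

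Several tools are borrowed. The combination of a net with a small ball bound is the usual one for tall random matrices [LPRT05], and the counting in frequency windows is in the spirit of [Landau67]. The cut-off functions are those of [Hörm83, §1.3]. Section 5 uses Ramer's transformation theorem [Ramer74].

Functions are real valued and extended by zero. We write $\langle f,g\rangle=\int fg$, $\hat f(\xi)=\int e^{-i\xi t}f(t)\,dt$, and $|A|$ for Lebesgue measure. The Sobolev norms are $\|f\|_s^2=\frac1{2\pi}\int(1+\xi^2)^s|\hat f|^2$, with $\|f\|=\|f\|_0$. The space $H_0^s(G)$ is the closure of $C_c^\infty(G)$ in $H^s(\mathbb R)$. The constant $C$ may change from line to line. We use the standard facts that analytic sets are universally measurable and that injective Borel maps between standard Borel spaces have Borel inverses [Kechris95].

## 2 The sufficient statistic

Equation (1.1) has a stationary solution exactly when $a$ belongs to the set $\mathcal M^-$ of measures for which $\chi_a(\lambda)=\lambda-\int e^{\lambda s}da(s)$ has no zero with $\operatorname{Re}\lambda\ge0$ [GushKüch00]. This solution is a centred Gaussian process with spectral density $|\chi_a(i\xi)|^{-2}\ge(|\xi|+\|a\|)^{-2}$.

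Its law $\mathbb P_a$ on $\mathcal C$ is equivalent to the law $\mathbb W$ of a Brownian motion with an independent standard normal starting value at time $-r$ [Reiß00, Thm. 2.2 and (2.8)]. In particular, null sets do not depend on $a$.

**2.1. Definition.** A process $(X(t),\,t\in\mathbb R)$ is *admissible* if it is centred, stationary and Gaussian, has continuous paths, and has a spectral density $S$ with $S(\xi)\ge c(1+|\xi|)^{-2\nu}$ for some $c,\nu>0$. The normalization is $\operatorname{Var}\langle X,f\rangle=\frac1{2\pi}\int|\hat f|^2S$.

Stationary solutions of (1.1) are admissible. For compactly supported $x,d\in L^2$ define the even functions

$$c_x(h):=\int x(t)x(t+h)\,dt,\qquad \Lambda_xd(h):=\int d(t)\big(x(t+h)+x(t-h)\big)dt .$$

In $c_X$ and $\Lambda_X$ the process is restricted to $[-r,T]$. We have $\hat c_x=|\hat x|^2$ and

$$c_{x+d}=c_x+\Lambda_xd+c_d,\qquad \langle\Lambda_xd,\varphi\rangle=2\langle x,d*\varphi\rangle\quad\text{for even }\varphi.\tag{2.1}$$

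If $d$ is supported in $[0,T-r]$ and $\varphi$ in $[-r,r]$, then $d*\varphi$ is supported in $[-r,T]$. The restriction of $X$ then has no effect on the last expression.

**2.2. Lemma.** *If $x,y\in\mathcal C$ have the same end segments, each up to a sign, then*

$$q^y(u,v)-q^x(u,v)=(c_y-c_x)(v-u).$$

*Proof.* For $u\le v$ and $h=v-u$,

$$q^x(u,v)=c_x(h)-\int_{-r}^ux(s)x(s+h)\,ds-\int_{T+u}^{T-h}x(s)x(s+h)\,ds .$$

The first integral is a quadratic form in $x^-$ and the second is a quadratic form in $x^+$. ∎

**2.3. Lemma.** *There is a Borel set $\mathcal C_1=-\mathcal C_1$ with $\mathbb W(\mathcal C_1)=1$ on which the products $x^-(v)x^-(v')$ and $x^+(v)x^+(v')$ are Borel functions of $q^x$. Its elements satisfy $x(0)\neq0$ and vanish on no interval.*

*Proof.* Let $\mathcal C_1$ consist of the paths with the last two properties for which, along the dyadic partitions of $[-r,0]$, both end segments have quadratic variation $r$ and their covariation is zero. Under $\mathbb W$ the $n$-th approximating sums have these means for large $n$, and their variances are $O(2^{-n})$. Hence $\mathbb W(\mathcal C_1)=1$.

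Differentiating $q^x$ in the direction $(1,1)$ gives

$$k(u,v)=x^+(u)x^+(v)-x^-(u)x^-(v).$$

For $x\in\mathcal C_1$ the covariation of $k(\cdot,v)$ and $k(\cdot,v')$ equals $r\big(x^+(v)x^+(v')+x^-(v)x^-(v')\big)$. Together with $k(v,v')$ this determines both products. ∎

**2.4. Proposition.** *Up to null sets, $b_T$ is a function of $q_T$. The statistic $q_T$ is sufficient for $(\mathbb P_a,\,a\in\mathcal M^-)$.*

*Proof.* For $0<\varepsilon\le-s$ the stochastic Fubini theorem gives

$$\frac{q_T(s,0)-q_T(s,-\varepsilon)}\varepsilon=\int_{-\varepsilon}^T\Big(\frac1\varepsilon\int_{t'}^{t'+\varepsilon}\mathbf 1_{[0,T]}(t)X(t+s)\,dt\Big)dX(t'),$$

with an adapted integrand. As $\varepsilon\to0$ this tends to $b_T(s)$ in probability. Since $b_T$ has a continuous version, the first claim follows. By Girsanov's theorem,

$$\frac{d\mathbb P_a}{d\mathbb W}=p_a(X^-)\exp\Big(\int b_T\,da-\frac12\iint q_T\,da\,da\Big),$$

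where $p_a$ is the density of the initial segment. As a ratio of centred Gaussian laws, $p_a$ is even. By Lemma 2.3 it is therefore a function of $q_T$, and the factorization criterion applies. ∎

## 3 A uniform lower bound for random convolutions

Two kinds of function spaces will be compared.

**3.1. Definition.** For a finite union $J$ of disjoint compact intervals of positive length, $\mathcal F(J)$ denotes the space of $L^2$-functions vanishing outside $J$. Its *width* is $|J|$. For $\rho>0$, $\mathcal E(\rho)$ denotes the space of even functions in $\mathcal F([-\rho,\rho])$. Its *width* is $\rho$.

Throughout this section, $\mathcal U$ and $\mathcal V$ are spaces of either kind whose widths satisfy $w(\mathcal U)<w(\mathcal V)$. We fix $R_0$ such that all their elements are supported in $[-R_0,R_0]$. For integers $n\ge0$ and $L>0$ consider the frequency window

$$\Omega_n(L):=\{\xi\in\mathbb R:\ \big||\xi|-n\big|\le L\}.$$

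It consists of at most two intervals, and $2L\le|\Omega_n(L)|\le4L$. The first lemma says that, at exponential accuracy, $\mathcal V$ has more degrees of freedom in a window than $\mathcal U$.

**3.2. Lemma.** *There are $\kappa,c_0,C,L_0>0$ such that the following holds for all $n$ and all $L\ge L_0$, with $\Omega=\Omega_n(L)$. There exist a subspace $V\subset\mathcal V$ of dimension $k$ and real linear functionals $\lambda_1,\dots,\lambda_j$ on $\mathcal U$ with*

$$j+c_0L\le k\le CL,\qquad|\lambda_i(f)|\le\|f\|_{L^1},$$

*such that*

$$\int_{\Omega^c}|\hat\psi|\le CL^2e^{-\kappa L}\|\psi\|,\qquad\psi\in V,\tag{3.1}$$

$$\sup_\Omega|\hat f|\le CL\Big(\max_i|\lambda_i(f)|+e^{-\kappa L}\|f\|_{L^1}\Big),\qquad f\in\mathcal U.\tag{3.2}$$

*Proof.* Let $\delta>0$ be small. Put $\kappa=\delta^2/6$ and $M=\lceil\kappa L\rceil$, and assume $\kappa L\ge2$. For a compact interval $I$ let $I^\delta$ be its closed $\delta$-neighbourhood. Let $\eta_I$ be the convolution of $\mathbf 1_{I^\delta}$ with $M$ copies of the uniform density on $[-\delta/M,\delta/M]$.

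Then $\eta_I=1$ on $I$, $\eta_I=0$ outside $I^{2\delta}$, and $|\hat\eta_I(\xi)|\le|I^\delta|\min\{1,(M/(\delta|\xi|))^M\}$. Since $2\le M\le\delta^2L/e$, we obtain

$$|\hat\eta_I(\xi)|\le Ce^{-\kappa L}(\delta L/\xi)^2\qquad\text{for }|\xi|\ge\delta L.\tag{3.3}$$

To construct $V$, write each component of the set carrying $\mathcal V$ as $I^{2\delta}$. Take the functions $\eta_Ip$, where $p=\sum p_\omega e^{i\omega t}$ is a real trigonometric polynomial with frequencies in

$$\tfrac{2\pi}{|I|}\mathbb Z\cap\Omega_n((1-\delta)L).$$

If $\mathcal V=\mathcal E(\rho)$, use cosine polynomials only. Let $V$ be the sum of these spaces over the components.

Because $\|\eta_Ip\|^2\ge|I|\sum|p_\omega|^2$, a unit vector of $V$ has $O(L)$ bounded coefficients. All its frequencies $\omega$ are at distance at least $\delta L$ from $\Omega^c$, so (3.3) gives (3.1). Counting frequencies yields

$$k=\big(w(\mathcal V)+O(\delta)\big)\frac{|\Omega|}{2\pi}+O(1).$$

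Now let $I$ be a component of the set carrying $\mathcal U$, and put $f_I=f\mathbf 1_I$ and $P=|I^{2\delta}|$. Expand $f_I$ in a Fourier series on $I^{2\delta}$ and multiply by $\eta_I$. This gives

$$\hat f_I(\xi)=\frac1P\sum_{\omega\in\frac{2\pi}P\mathbb Z}\hat f_I(\omega)\,\hat\eta_I(\xi-\omega).$$

As functionals $\lambda_i$ take the real and imaginary parts of $\hat f_I(\omega)$ for the lattice points $\omega\ge0$ in $\Omega_n((1+\delta)L)$. If $\mathcal U=\mathcal E(\rho)$, the imaginary parts vanish and are omitted.

For $\xi\in\Omega$, the lattice points outside $\Omega_n((1+\delta)L)$ contribute at most $CLe^{-\kappa L}\|f\|_{L^1}$ by (3.3). This proves (3.2). Moreover,

$$j=\big(w(\mathcal U)+O(\delta)\big)\frac{|\Omega|}{2\pi}+O(1).$$

The terms $O(\delta)$ and $O(1)$ are uniform in $n$ and $L$. It remains to fix $\delta$ small and then $L_0$ large. ∎

A function $f$ with $\|f\|_{L^1}\le1$ is called *$\zeta$-flat* on $\Omega_n(L)$ if

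$$\int_{\Omega_n(L)}\log\frac1{|\hat f|}\le\zeta L^2 .$$

The integrand is nonnegative. Around a frequency at which $\hat f$ is not small, flatness holds on almost all dyadic scales.

**3.3. Lemma.** *For $\zeta>0$ and $\varepsilon\in(0,1]$ there is $N\in\mathbb N$ with the following property. If $f\in\mathcal U$, $\|f\|_{L^1}\le1$, $|\hat f(\xi_0)|\ge\varepsilon$ and $n=\lfloor|\xi_0|\rfloor$, then $f$ is $\zeta$-flat on $\Omega_n(L)$ for all but at most $N$ of the values $L=1,2,4,\dots$*

*Proof.* Since $|\hat f|$ is even, we may assume $\xi_0\ge0$. In the upper half plane $F(z)=e^{iR_0z}\hat f(z)$ is bounded by one, and $|\hat f'(z)|\le R_0e^{R_0\operatorname{Im}z}$. With $y=\varepsilon/(2eR_0)$ it follows that $|F(\xi_0+iy)|\ge\varepsilon/(2e)$.

The value of $\log|F|$ at this point is at most the Poisson integral of its boundary values. Hence

$$\int\frac{\log(1/|\hat f(\xi)|)}{1+(\xi-n)^2}\,d\xi\le C(\varepsilon,R_0).$$

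The sum of $L^{-2}$ over the dyadic $L\ge\max\{1,|\xi-n|\}$ is at most $C/(1+(\xi-n)^2)$. Using the evenness of $|\hat f|$ again, we get

$$\sum_LL^{-2}\int_{\Omega_n(L)}\log\frac1{|\hat f|}\le C'(\varepsilon,R_0).$$

At most $C'/\zeta$ terms of this sum exceed $\zeta$. ∎

**3.4. Proposition.** *Let $X$ be admissible, $\theta\in\mathbb R$ and $\varepsilon\in(0,1]$. Put*

$$\Gamma_f(\psi):=\langle X,f*\psi\rangle+\theta\langle c_f,\psi\rangle .$$

*There is a deterministic $\ell\in\mathbb N$, and almost surely a number $\gamma>0$, such that*

$$\sup_{\psi\in\mathcal V,\ \|\psi\|=1}|\Gamma_f(\psi)|\ge\gamma(1+|\xi|)^{-\ell}$$

*for all $f\in\mathcal U$ with $\|f\|_{L^1}\le1$ and all $\xi\in\mathbb R$ with $|\hat f(\xi)|\ge\varepsilon$.*

*Proof.* Constants $D\ge1$ and $\zeta>0$ will be chosen below, and $C$ does not depend on them. Consider pairs $(n,L)$ with $L$ dyadic and large and

$$L\ge D\log(2+n).\tag{3.4}$$

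Take $\Omega$, $V$ and the $\lambda_i$ from Lemma 3.2. Write $\|\Gamma_f\|_V$ for the norm of $\Gamma_f$ on $V$, and put $\tau=L^3e^{-\kappa L}$.

*Step 1: a fixed flat function.* Let $f\in\mathcal U$ be $\zeta$-flat on $\Omega$. Choose an orthonormal basis $\psi_1,\dots,\psi_k$ of $V$ that diagonalizes the form $\operatorname{Var}\langle X,f*\psi\rangle$. The variables $\Gamma_f(\psi_i)$ are independent and Gaussian, with variances

$$\sigma_i^2=\int|\hat f|^2S\,d\mu_i,\qquad d\mu_i:=\tfrac1{2\pi}|\hat\psi_i|^2d\xi .$$

Each $\mu_i$ is a probability measure. Bessel's inequality gives $\sum_i|\hat\psi_i(\xi)|^2\le2R_0$. Together with (3.1) this shows $\mu_i(\Omega)\ge\frac12$ for large $L$. With $S_*=\inf_\Omega S$, Jensen's inequality on $\Omega$ yields

$$\sigma_i^2\ge\frac{S_*}2\exp\Big(-4\int_\Omega\log\frac1{|\hat f|}\,d\mu_i\Big).$$

Multiplying over $i$ and using Bessel's inequality once more,

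$$\prod_i\sigma_i\ge(S_*/2)^{k/2}e^{-C\zeta L^2}.$$

Admissibility and (3.4) imply $S_*^{-1/2}\le CL^\nu e^{\nu L/D}$. A Gaussian density is bounded by $1/\sigma_i$, whatever its mean. Therefore

$$\log\mathbb P\big(\|\Gamma_f\|_V\le2\tau\big)\le k\big(-\kappa L+\nu L/D+C\log L\big)+C\zeta L^2.\tag{3.5}$$

*Step 2: a net.* Divide $[-1,1]^j$ into at most $(3e^{\kappa L})^j$ cubes of side at most $e^{-\kappa L}$. Whenever a cube contains $(\lambda_i(f))_i$ for some $\zeta$-flat $f\in\mathcal U$, select one such $f$. The selected functions form a finite deterministic set $\mathcal N$.

Let $f$ be $\zeta$-flat, and let $g\in\mathcal N$ belong to the same cube. For unit vectors $\psi\in V$ we have $\int_\Omega|\hat\psi|\le CL^{1/2}$, so (3.1) and (3.2) give

$$\int|\hat f-\hat g|\,|\hat\psi|\le CL^2e^{-\kappa L}.$$

Up to a constant this integral bounds $\|(f-g)*\psi\|_\infty$. It also bounds $|\langle c_f-c_g,\psi\rangle|$, because $\big||\hat f|^2-|\hat g|^2\big|\le2|\hat f-\hat g|$. Consequently

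$$\|\Gamma_f-\Gamma_g\|_V\le C\big(1+\|X\|_{L^1([-2R_0,2R_0])}\big)L^2e^{-\kappa L}.$$

The right-hand side is at most $\tau$ once $L$ exceeds a finite random bound that does not depend on $n$.

*Step 3: all windows.* Let $A_{n,L}$ be the event that $\|\Gamma_g\|_V\le2\tau$ for some $g\in\mathcal N$. By (3.5) and $j+c_0L\le k\le CL$,

$$\log\mathbb P(A_{n,L})\le-c_0\kappa L^2+C(D^{-1}+\zeta)L^2+CL\log L .$$

Fix $D$ and $\zeta$ so that this is at most $-c_0\kappa L^2/2$ for large $L$. For given $L$, at most $e^L$ values of $n$ satisfy (3.4). By the Borel–Cantelli lemma only finitely many of the events $A_{n,L}$ occur.

Together with Step 2 this gives an almost surely finite $L_1\ge1$ such that $\|\Gamma_f\|_V\ge\tau$ for all dyadic $L\ge\max\{L_1,D\log(2+n)\}$ and all $f\in\mathcal U$ that are $\zeta$-flat on $\Omega_n(L)$.

Finally, let $f$ and $\xi$ be as in the statement and put $n=\lfloor|\xi|\rfloor$. By Lemma 3.3 one of the first $N+1$ dyadic values $L$ in this range is flat for $f$. For that value,

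$$\|\Gamma_f\|_V\ge e^{-\kappa L}\ge\exp\big(-2^{N+1}\kappa L_1\big)\,(2+n)^{-2^{N+1}\kappa D}.$$

The assertion follows with $\ell=\lceil2^{N+1}\kappa D\rceil$. ∎

## 4 Reconstruction of the trajectory

We first take for $\mathcal U$ a space of perturbations of the path, and for $\mathcal V$ the test functions in the lag variable.

**4.1. Theorem.** *Let $X$ be admissible, $T>r$ and $0<\rho\le r$. Almost surely, the following holds simultaneously for all continuous $d\not\equiv0$ with $\operatorname{supp}d\subset[0,T-r]$ and $|\operatorname{supp}d|<\rho$: the functions $c_{X+d}$ and $c_X$ differ somewhere on $[0,\rho]$. In particular, $q^{X+d}\ne q^X$.*

*Proof.* Apply Proposition 3.4 with $\mathcal U=\mathcal F(J)$ and $\mathcal V=\mathcal E(\rho)$. Do this for all $J$ with rational endpoints and $|J|<\rho$, and for all rational $\theta$ and $\varepsilon$. These are countably many applications.

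The compact set $\operatorname{supp}d$ lies in one of the sets $J$. Write $d=Mf$ with an integer $M\ge\|d\|_{L^1}$. For $\psi\in\mathcal E(\rho)$, (2.1) gives

$$\langle c_{X+d}-c_X,\psi\rangle=2M\Big(\langle X,f*\psi\rangle+\tfrac M2\langle c_f,\psi\rangle\Big).$$

Since $\hat f\not\equiv0$, this is nonzero for some $\psi$. The last assertion follows from Lemma 2.2. ∎

To reconstruct the whole path we must also exclude that one end segment changes its sign while the other does not. We show that the short lags already fix the competing path, so that the lag $r$ imposes a linear constraint on a part of the trajectory that is still random. This step was suggested by the uniqueness argument for shortest linear recurrences in [Massey69].

**4.2. Theorem.** *Let $T<2r$. There is a Borel map $\Phi:C([-r,0]^2)\to\mathcal C$ such that, for every $a\in\mathcal M^-$,*

$$\Phi(q_T)=\operatorname{sign}(X(0))\,X\qquad\mathbb P_a\text{-a.s.}$$

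*Proof.* It suffices to find a Borel set $\mathcal C_0=-\mathcal C_0$ of full measure on which $q^x=q^y$ implies $y=\pm x$. The map $x\mapsto q^x$ is then injective on $\{x\in\mathcal C_0:x(0)>0\}$, and we take its inverse as $\Phi$.

For $T\le r$ take $\mathcal C_0=\mathcal C_1$. The two end segments cover $[-r,T]$ and both contain the value $x(0)\ne0$, so the two signs left open by Lemma 2.3 agree.

Now let $m:=T-r\in(0,r)$. Fix $\rho\in(m,r)$ and put $\delta=r-\rho$. Let $\mathcal C_2=-\mathcal C_2\subset\mathcal C_1$ be a Borel set of full measure on which the conclusion of Theorem 4.1 holds for this $\rho$.

Suppose that $x,y\in\mathcal C_2$ and $q^x=q^y$. Replacing $y$ by $-y$ if necessary, Lemmas 2.3 and 2.2 give

$$y^-=x^-,\qquad y^+=\pm x^+,\qquad c_y=c_x\ \text{ on }[0,r].$$

If $y^+=x^+$, then $y-x$ is supported in $[0,m]$, and hence $y=x$. In the case $y^+=-x^+$ call $y$ a *partner* of $x$. We must show that the paths with a partner form a null set. Removing a symmetric Borel null set containing them from $\mathcal C_2$ then gives $\mathcal C_0$.

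For a partner $y$ of $x$ put $e=(x-y)/2$. This function vanishes on $[-r,0]$ and equals $x$ on $[m,T]$. By (2.1),

$$\Lambda_xe=2c_e\qquad\text{on }[0,r].\tag{4.1}$$

Since $x$ vanishes on no interval, there is $\alpha\in\delta\mathbb Z\cap[0,m]$ such that $e=0$ on $[-r,\alpha]$ and $e\not\equiv0$ on $[\alpha,\alpha+\delta]$. Let $\mathcal B_\alpha$ be the set of $x\in\mathcal C_2$ having a partner with this $\alpha$. It is analytic. Put $t_*=\alpha-\rho\in(-r,0)$.

Suppose that $x,x'\in\mathcal B_\alpha$ agree on $[t_*,T]$, with corresponding functions $y,e$ and $y',e'$. For $h\in[0,\rho]$ the value $\Lambda_xe'(h)$ involves $x$ only on $[t_*,T]$. Hence $\Lambda_xe'=\Lambda_{x'}e'=2c_{e'}$ on $[0,\rho]$, and therefore

$$c_{x-2e'}=c_x=c_y\qquad\text{on }[0,\rho].$$

Now $x-2e'=y+2(e-e')$, and $e-e'$ is continuous and supported in $[0,m]$. Because $y\in\mathcal C_2$, we conclude that $e'=e$.

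Subtracting the equations (4.1) for $x$ and $x'$ at the lag $h=r$ leaves

$$\int_\alpha^{\alpha+\delta}e(t)\,(x-x')(t-r)\,dt=0 .$$

Thus, among the paths with prescribed values on $[t_*,T]$, those in $\mathcal B_\alpha$ satisfy one affine equation. Its coefficient function $e(\cdot+r)\mathbf 1_{[\alpha-r,t_*]}$ is nonzero and depends only on the prescribed values.

Under $\mathbb W$, given these values and $X(-r)$, the path on $[-r,t_*]$ is a Brownian bridge. It satisfies such an equation with probability zero. Fubini's theorem gives $\mathbb W(\mathcal B_\alpha)=0$ for each of the finitely many $\alpha$. ∎

## 5 The conditional law above the threshold

We now exchange the roles of perturbations and test functions. Write $H^p_{ev}$ for the even functions in $H^p(\mathbb R)$.

**5.1. Proposition.** *Let $X$ be admissible, and let $O\subset(0,T-r)$ be open with $|O|>r$. There is $\ell\in\mathbb N$ such that for every $s\in\mathbb N$ there almost surely exists a bounded linear operator*

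$$R:H_{ev}^{s+\ell+1}\to H_0^s(O)\qquad\text{with}\qquad\Lambda_XRg=g\ \text{ on }[-r,r].$$

*Proof.* Choose $J$ and $\delta>0$ with $|J|>r+\delta$ and $J+[-\delta,\delta]\subset O$. Proposition 3.4 will be used with $\mathcal U=\mathcal E(r+\delta)$, $\mathcal V=\mathcal F(J)$ and $\theta=0$. Fix an even $\beta\in C_c^\infty((-\delta,\delta))$ with $\hat\beta\ge0$ and $\hat\beta(0)=1$. For $p,\xi\ge0$ put

$$M_p(\xi):=1+\frac{2(r+\delta)}\pi\int\Big(1+\frac{|u|}{1+\xi}\Big)^p\hat\beta(u)\,du .$$

The function $M_0$ is constant, and $M_p(\xi)$ decreases to $M_0$ as $\xi\to\infty$. Let $\ell$ be the exponent in Proposition 3.4 for $\varepsilon=1/(2M_0)$. It does not depend on $s$. Set $p=s+\ell$.

For even $\varphi\in C_c^\infty((-r,r))$ define

$$\|\varphi\|_*:=\max_\xi\,(1+|\xi|)^{-p}|\hat\varphi(\xi)|.$$

Let $\Lambda^*\varphi\in H_0^s(O)$ represent the functional $d\mapsto\langle\Lambda_Xd,\varphi\rangle$ on $H_0^s(O)$. We claim that almost surely, with a random constant $C$,

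$$\|\varphi\|_*\le C\|\Lambda^*\varphi\|_s\qquad\text{for all such }\varphi.\tag{5.1}$$

Let $\varphi\ne0$, let the maximum be attained at $\xi_0\ge0$, and normalize so that $|\hat\varphi(\xi_0)|=1$. Put $\beta_0(t)=2\beta(t)\cos(\xi_0t)$ and $f=\varphi*\beta_0\in\mathcal U$. Then $|\hat f(\xi_0)|\ge1$. Since $|\hat\varphi(\xi)|\le\big((1+|\xi|)/(1+\xi_0)\big)^p$, we also have

$$\|f\|_{L^1}\le\frac{r+\delta}\pi\int|\hat f|\le M_p(\xi_0).$$

If $M_p(\xi_0)\le2M_0$, apply Proposition 3.4 to $f/(2M_0)$. Otherwise $\xi_0$ lies in a bounded set depending only on $p$. In that case apply it to $f/M_p(0)$ with $\varepsilon=1/M_p(0)$, and absorb the power of $1+\xi_0$ into the constant. Either way we find a unit vector $\psi\in\mathcal F(J)$ with

$$|\langle X,f*\psi\rangle|\ge\gamma(1+\xi_0)^{-\ell},$$

where $\gamma>0$ does not depend on $\varphi$.

The function $d=\beta_0*\psi$ lies in $C_c^\infty(O)$. It satisfies $\|d\|_s\le C(1+\xi_0)^s$ and $d*\varphi=f*\psi$. By (2.1),

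$$\|\Lambda^*\varphi\|_s\ge C^{-1}(1+\xi_0)^{-s-\ell}=C^{-1}\|\varphi\|_*,$$

which is (5.1).

For $g\in H_{ev}^{p+1}$ it follows that

$$|\langle g,\varphi\rangle|\le\|\varphi\|_*\int(1+|\xi|)^p|\hat g|\le C\|g\|_{p+1}\|\Lambda^*\varphi\|_s .$$

So $\Lambda^*\varphi\mapsto\langle g,\varphi\rangle$ is a well-defined bounded functional on the range of $\Lambda^*$. Let $Rg$ be its representative in the closure of this range. Then $R$ is linear and bounded, and $\langle\Lambda_XRg-g,\varphi\rangle=0$ for all even test functions $\varphi$. The function $\Lambda_XRg-g$ is even and continuous, so it vanishes on $[-r,r]$. ∎

A right inverse produces other paths with the same statistic. To show that the conditional law actually charges such paths, we need the following result.

**5.2. Theorem** [Ramer74, Thm. 4.3]. *Let $\mathbb G$ be a nondegenerate centred Gaussian measure on a separable Hilbert space $E$, with Cameron–Martin space $H$. Let $U\subset E$ be open and $K:U\to H$ continuous. Assume that*

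- *$\Psi=\mathrm{Id}+K$ is a homeomorphism of $U$ onto an open subset of $E$;*
- *the derivative $DK(z)$ along $H$ exists and is continuous in $z$ with values in the Hilbert–Schmidt operators on $H$;*
- *$\mathrm{Id}+DK(z)$ is invertible on $H$ for every $z\in U$.*

*Then a Borel set $A\subset U$ is $\mathbb G$-null if and only if $\Psi(A)$ is.*

**5.3. Theorem.** *Let $X$ be admissible, let $G\subset(0,T-r)$ be open with $|G|>r$, and let $t_1,\dots,t_k\in G$ be distinct. The conditional law of $(X(t_1),\dots,X(t_k))$, given $q_T$ and the restriction of $X$ to $[-r,T]\setminus G$, almost surely has a Lebesgue density.*

*Proof.* Write $\pi x=(x(t_i))_{i\le k}$ and $Y(x)=(q^x,x|_{[-r,T]\setminus G})$, and let $\mu_y$ be the conditional law of $\pi X$ given $Y(X)=y$.

Let $N$ be the set of pairs $(\lambda,y)$ for which the ratio of $\mu_y$ to Lebesgue measure is unbounded along the shrinking dyadic cubes containing $\lambda\in\mathbb R^k$. This set is Borel. Each section $N_y$ is a Lebesgue null set that carries the singular part of $\mu_y$. It therefore suffices to prove

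$$\mathbb P(X\in B)=0\qquad\text{for }B:=\{x\in\mathcal C:(\pi x,Y(x))\in N\}.$$

Take $\ell$ from Proposition 5.1 for $O=G\setminus\{t_1,\dots,t_k\}$. Fix an integer $s\ge\max\{\ell+3,\nu+1\}$ and put

$$E=H_0^{s-1}(G),\qquad H=H_0^s(G).$$

Since $G$ is a bounded subset of the line, the dense inclusion $H\subset E$ is Hilbert–Schmidt. Hence there is a centred Gaussian variable $Z$ in $E$, independent of $X$, with Cameron–Martin space $H$. Let $\mathbb G_\varepsilon$ be the law of $\varepsilon Z$.

*Step 1: straightening the statistic.* Fix a path $x$ for which the operator $R$ of Proposition 5.1 exists. Its values lie in $H$ and vanish at all $t_i$.

For $z,z'\in E$ we have $\widehat{\Lambda_zz'}=2\operatorname{Re}(\hat z\,\overline{\hat z'})$. Since $G$ is bounded, $\sup_\xi(1+|\xi|)^{s-1}|\hat z(\xi)|\le C\|z\|_{s-1}$. Therefore

$$\|\Lambda_zz'\|_{2s-2}\le C\|z\|_{s-1}\|z'\|_{s-1}.$$

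As $2s-2\ge s+\ell+1$, the map $K(z):=Rc_z=\frac12R\Lambda_zz$ is a continuous quadratic map from $E$ to $H$. Its derivative $DK(z)=R\Lambda_z$ is linear in $z$, and $\|DK(z)\|_{E\to H}\le C\|z\|_{s-1}$.

Choose an open ball $U$ around $0$ in $E$ on which this norm is at most $\frac12$. On $U$ the map $K$ is a contraction in $E$. The restriction of $DK(z)$ to $H$ has norm at most $\frac12$ and factors through the Hilbert–Schmidt inclusion. So Theorem 5.2 applies to $\Psi=\mathrm{Id}+K$ on $U$, for each $\mathbb G_\varepsilon$.

By construction and (2.1),

$$\pi\Psi(z)=\pi z,\qquad\Lambda_x\Psi(z)=\Lambda_xz+c_z=c_{x+z}-c_x\quad\text{on }[-r,r].$$

For $w\in E$ let $Y'(w)$ be the pair formed by the kernel $q^x(u,v)+\Lambda_xw(v-u)$ and by $x|_{[-r,T]\setminus G}$. Lemma 2.2 shows that $Y(x+z)=Y'(\Psi(z))$. Thus $x+z\in B$ if and only if $\Psi(z)$ lies in the Borel set

$$N':=\{w\in E:(\pi x+\pi w,\,Y'(w))\in N\}.$$

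*Step 2: $N'$ is a null set.* Choose $e_i\in C_c^\infty(G)$ with $e_i(t_j)=\delta_{ij}$. The functions $\Lambda_xe_i$ are even, smooth and compactly supported, so we may define

$$h_i:=e_i-R\Lambda_xe_i\in H.$$

Then $h_i(t_j)=\delta_{ij}$ and $\Lambda_xh_i=0$ on $[-r,r]$. For each $w$, the set of $\lambda\in\mathbb R^k$ with $w+\sum\lambda_ih_i\in N'$ is therefore a translate of the null set $N_{Y'(w)}$.

By Fubini's theorem some translate $N'-\sum\lambda_ih_i$ is $\mathbb G_\varepsilon$-null. The Cameron–Martin theorem then gives $\mathbb G_\varepsilon(N')=0$. By Theorem 5.2 we have $\mathbb G_\varepsilon(U\cap\Psi^{-1}(N'))=0$, and hence

$$\mathbb P(x+\varepsilon Z\in B)\le\mathbb P(\varepsilon Z\notin U)\longrightarrow0\qquad(\varepsilon\to0).$$

*Step 3: removing the perturbation.* The last statement holds for almost every path $x$. By dominated convergence, $\mathbb P(X+\varepsilon Z\in B)\to0$.

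On the other hand, every $z\in E$ satisfies $\int|\hat z|^2/S<\infty$, because $s-1\ge\nu$. So $z$ is a Cameron–Martin shift for $X$, and $\mathbb P(X+\varepsilon z\in B)\to\mathbb P(X\in B)$. Integrating with respect to the law of $Z$ gives $\mathbb P(X\in B)=0$. ∎

**5.4. Corollary.** *Let $T>2r$, $a\in\mathcal M^-$ and $0<t_1<\dots<t_k<T-r$. Under $\mathbb P_a$, the conditional law of $(X(t_1),\dots,X(t_k))$ given $(q_T,b_T,X^-,X^+)$ almost surely has a Lebesgue density. The same is true given $(q_T,b_T)$ alone.*

*Proof.* Apply Theorem 5.3 with $G=(0,T-r)$ and use Proposition 2.4. Conditioning on less produces mixtures of these laws, which are again absolutely continuous. ∎

**5.5. Remark.**

- Exact goodness-of-fit tests can be built by resampling conditionally on a sufficient statistic (cf. [BarJan22]). Let $X^*$ be drawn from the conditional law given $(q_T,X^-,X^+)$. By Proposition 2.4 this requires no knowledge of $a$, and $X^*$ has the same law and the same likelihood function as $X$. For $T<2r$ the procedure returns $X^*=X$ almost surely. For $T>2r$ it returns a path with $X^*(t)\neq X(t)$ almost surely, for each $t\in(0,T-r)$.

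- For $T>2r$ the loss of information can be measured in units of time. Suppose that, besides $q_T$ and the end segments, the path is recorded on a closed subinterval of $[0,T-r]$. By Theorem 4.1 any length greater than $T-2r$ suffices to recover the rest. By Theorem 5.3 no smaller length than $T-2r$ does.

- The proofs need a strict inequality between the widths in Lemma 3.2, so they do not settle $T=2r$. In that case Theorem 4.1 shows that $q_T$, the end segments and an arbitrarily short further piece of the path determine the trajectory. We do not know whether this piece can be dispensed with.
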